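\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand*{\RR}{\mathbb{R}}
\newcommand*{\NN}{\mathbb{N}}
\newcommand*{\cF}{\mathcal{F}}
\newcommand*{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Opt}{Opt}

\title{On the Permutations Solving Gromov--Wasserstein\\
Assignment Problems on the Real Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\alpha>0$. We ask which permutations solve the assignment problem
\[
  \max_{\sigma\in S_n}\ \frac12\sum_{i,k=1}^n
  |x_i-x_k|^\alpha\,|y_{\sigma(i)}-y_{\sigma(k)}|^\alpha
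\]
for some real numbers $x_1<\dots<x_n$ and $y_1<\dots<y_n$.
By an example of Beinert, Heiss and Steidl, the two monotone permutations are not the only ones.
For $\alpha\ne1$, we show that the answer depends on whether $\alpha$ is an integer.
If it is not, then every permutation occurs as a block of a unique maximizer,
and for $\alpha>1$ there are $(n!)^{1-o(1)}$ possible maximizers.
If it is, then all maximizers avoid a fixed pattern, and there are at most $C^n$ of them.
The same dichotomy holds for the patterns in optimal Gromov--Wasserstein plans.
For $\alpha=1$, we settle the question for local maximizers only.
\end{abstract}

\section{Introduction}

The Gromov--Wasserstein (GW) distance of M\'emoli \cite{Mem} compares two metric measure spaces
through a coupling that distorts pairwise distances as little as possible.
Its sliced version \cite{VFC} rests on a quadratic assignment problem on the real line,
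which was at first believed to be solved by the identity or by the anti-identity.
Beinert, Heiss and Steidl \cite{BHS} disproved this for every cost $|s-t|^\alpha$, $\alpha>0$,
by finding points for which a cyclic shift is better than both.
Their example invites a question that does not seem to have been asked:
if two permutations are not enough, which ones are needed?
Either the maximizers keep some weaker form of monotonicity,
or they can be arbitrarily disordered.

The structural results that we know of concern monotonicity and the existence of optimal maps.
The identity is optimal if one point set is equispaced, by a theorem of Laurent and Seminaroti \cite{LS}.
For $\alpha=2$, Zhang, Goldfeld, Mroueh and Sriperumbudur \cite{ZGMS} describe the optimality of the monotone permutations
through a dual problem.
For the same cost, Dumont, Lacombe and Vialard \cite{DLV} give a sufficient condition for monotonicity
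and find further counterexamples numerically.
They also show that two graphs carry an optimal plan if the marginals are compactly supported and the first one has a density.
An example of Huang, Sun and Yang \cite{HSY} shows that one graph is not enough.
For $\alpha\le2$ and uniform weights, some optimal plan is a permutation \cite{ML,Vay},
but the proof gives no information about which one.
In contrast, the \emph{minimization} of the same objective over plans has an explicit solution in several cases,
the diamond transport of Wang and Zhang \cite{WZ}.

In this note, we measure disorder by permutation patterns
and decide between the two alternatives for every $\alpha\ne1$.
For non-integer exponents, every pattern occurs.
If in addition $\alpha>1$, every pattern already occurs in arbitrarily small perturbations
of the degenerate configurations behind the counterexample in \cite{BHS}.
For $\alpha=2,3,4,\dots$, there is a pattern that not even a local maximizer can contain.
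Thus the number of possible maximizers is at most exponential for $\alpha=3$
and almost factorial for $\alpha=3.01$.

\section{Assignment Problems and Permutation Patterns in $\RR$}

Fix $\alpha>0$. For $x,y\in\RR^n$, we consider the \emph{assignment problem}
\begin{equation}\label{eq:ass}
  \max_{\sigma\in S_n}F_\sigma(x,y),\qquad
  F_\sigma(x,y)\coloneqq\frac12\sum_{i,k=1}^n|x_i-x_k|^\alpha\,|y_{\sigma(i)}-y_{\sigma(k)}|^\alpha .
\end{equation}
A vector is \emph{ordered} if its components increase strictly.
Let $\Opt_n(\alpha)$ be the set of all $\sigma\in S_n$ that solve \eqref{eq:ass} for at least one pair of ordered vectors.
A permutation is \emph{locally optimal} if no exchange of two of its values increases $F_\sigma(x,y)$.
Our constructions pass through vectors with repeated components.
The value $F_\sigma(x,y)$ depends only on the multiset $Z=\{(x_i,y_{\sigma(i)})\}_{i=1}^n$,
which we call a \emph{matching} of $x$ and $y$, and we also denote this value by $F(Z)$.

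For finitely supported probability measures $\mu=\sum_ip_i\delta_{x_i}$ and $\nu=\sum_jq_j\delta_{y_j}$,
an \emph{optimal GW plan} minimizes
\[
  \sum_{i,j,k,l}\bigl(|x_i-x_k|^\alpha-|y_j-y_l|^\alpha\bigr)^2\,\pi_{ij}\pi_{kl}
\]
over the non-negative matrices $\pi$ with row sums $p_i$ and column sums $q_j$.
Since the marginals are fixed, this amounts to maximizing
\begin{equation}\label{eq:plan}
  F(\pi)\coloneqq\frac12\sum_{i,j,k,l}|x_i-x_k|^\alpha\,|y_j-y_l|^\alpha\,\pi_{ij}\pi_{kl}.
\end{equation}
We use \eqref{eq:plan} for doubly stochastic matrices as well.
At the permutation matrix of $\sigma$, it equals $F_\sigma(x,y)$.

A set $Z\subset\RR^2$ \emph{contains} the pattern $\tau\in S_m$ if it has points $(s_i,t_i)$ with $s_1<\dots<s_m$
such that $t_i<t_k$ whenever $\tau(i)<\tau(k)$.
A permutation contains $\tau$ if its graph does,
and a plan contains $\tau$ if $\{(x_i,y_j):\pi_{ij}>0\}$ does.
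We call $\tau$ a \emph{block} of $\sigma$ if there are $a,b$ with $\sigma(a+i)=b+\tau(i)$ for $i=1,\dots,m$.
The \emph{grid permutation} $\gamma_K\in S_{K^2}$ is given by
\[
  \gamma_K\bigl((k-1)K+l\bigr)\coloneqq(l-1)K+k,\qquad k,l=1,\dots,K.
\]

\begin{theorem}\label{thm}
\begin{enumerate}[\upshape(i)]
\item Let $\alpha\notin\NN$ and $\tau\in S_m$.
  There are $n$ and ordered $x,y\in\RR^n$ such that \eqref{eq:ass} has a unique solution, and $\tau$ is a block of it.
  There are also finitely supported $\mu,\nu$ whose optimal GW plan is unique and contains $\tau$.
  If $\alpha>1$, one can take $n=3m+4$ as soon as $3m>2^\alpha$, and
  \[
    |\Opt_n(\alpha)|\ge\frac{n!}{(8\log n)^n}\qquad\text{for all large }n.
  \]
\item Let $\alpha\in\{2,3,\dots\}$.
  There is $K=K(\alpha)$ such that $\gamma_K$ is contained
  in no locally optimal permutation for ordered $x,y$ and in no locally optimal GW plan.
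  Moreover, there is $C=C(\alpha)$ with
  \[
    |\Opt_n(\alpha)|\le C^n\qquad\text{for all }n.
  \]
\item Let $\alpha=1$. Every pattern is contained in a locally optimal permutation for some ordered $x,y$.
\end{enumerate}
\end{theorem}

Part (i) is proved in Section~\ref{sec:non}, and parts (ii) and (iii) in Section~\ref{sec:int}.

\section{Non-Integer Exponents}\label{sec:non}

We surround $m$ points by auxiliary points which act on them like a linear cost $\sum_if(x_i)\,y_{\sigma(i)}$.
This cost sorts the points by the values of $f$, and these values can be prescribed.

\begin{lemma}\label{lem:interp}
Let $\alpha\notin\NN$ and $1<z_1<\dots<z_k$.
There are nodes $0<s_1<\dots<s_k<1$ at which arbitrary values can be interpolated by a function
\begin{equation}\label{eq:f}
  f(s)=\sum_{j=1}^kw_j\,|s-z_j|^\alpha,\qquad w_j\in\RR.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:f} vanishes on $(0,1)$.
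No product $\alpha(\alpha-1)\cdots(\alpha-i+1)$ is zero,
so differentiation at $0$ gives $\sum_jw_jz_j^{\alpha}z_j^{-i}=0$ for all $i\ge0$.
This Vandermonde system forces $w=0$.
Hence the $k$ functions $|s-z_j|^\alpha$ are linearly independent on $(0,1)$,
and their matrix of values at suitable $k$ nodes is invertible.
\end{proof}

The next lemma removes repeated components at the end of a construction.

\begin{lemma}\label{lem:ties}
Let $\alpha\ne1$, $n\ge3$, and let $x,y\in\RR^n$ be non-decreasing.
There are ordered $x',y'$ for which \eqref{eq:ass} has a unique solution,
and this solution also solves \eqref{eq:ass} for $x,y$.
\end{lemma}

\begin{proof}
The ordered pairs form an open convex set on which each $F_\sigma$ is real-analytic, with
\[
  \partial_{x_i}\partial_{x_k}F_\sigma=-\alpha(\alpha-1)\,|x_i-x_k|^{\alpha-2}\,|y_{\sigma(i)}-y_{\sigma(k)}|^\alpha,\qquad i\ne k.
\]
Thus the function $F_\sigma$ determines all sets $\{\sigma(i),\sigma(k)\}$, and hence $\sigma$, because $n\ge3$.
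Consequently, the $n!$ values $F_\sigma(x',y')$ are distinct for a dense set of ordered pairs.
For such a pair close enough to $(x,y)$, the last assertion follows by continuity.
\end{proof}

We begin with $\alpha<1$. For a function $f\colon\RR\to\RR$, put
\[
  H_f(Z)\coloneqq F(Z)+\sum_{(s,t)\in Z}f(s)\,t .
\]
We call $Z$ \emph{$f$-optimal} if it is the only maximizer of $H_f$ among the matchings of its own abscissae and ordinates.
One term of $f$ can be replaced by a distant point of high multiplicity.

\begin{lemma}\label{lem:trade}
Let $0<\alpha<1$, let $Z$ be $f$-optimal, and let $z\in\RR$, $\lambda\ne0$ and $g(s)\coloneqq|s-z|^\alpha$.
Assume that
\begin{equation}\label{eq:trade}
  \sgn(\lambda)\bigl(f(s)-f(z)\bigr)+|\lambda|\bigl(\tfrac1\alpha-1\bigr)g(s)>0
\end{equation}
for all abscissae $s\ne z$ of $Z$.
For $N\in\NN$, set $h\coloneqq(\alpha N/|\lambda|)^{1/(1-\alpha)}$.
If $N$ is large, then $Z$ together with $N$ copies of $(z,-\sgn(\lambda)h)$ is $(f-\lambda g)$-optimal.
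\end{lemma}

\begin{proof}
Changing the signs of $f$, $\lambda$ and all ordinates if necessary, we may assume $\lambda>0$.
As $N\to\infty$, we have $h\to\infty$ and, for bounded $t$,
\begin{equation}\label{eq:taylor}
  N(h+t)^\alpha=\tfrac\lambda\alpha h+\lambda t+O(1/h).
\end{equation}
A matching $Z'$ of the enlarged data consists of a multiset $U$ of $|Z|$ points with the old ordinates
and of $N$ points with ordinate $-h$.
At most $|Z|$ of the latter have an abscissa different from $z$.
Therefore, with a constant that depends on $N$ but not on $Z'$,
\[
  H_{f-\lambda g}(Z')=\mathrm{const}+h\sum_{(s,t)\in U}\bigl(f-\lambda g+\tfrac\lambda\alpha g\bigr)(s)+O(h^\alpha).
\]
By \eqref{eq:trade}, the function in the sum is strictly smaller at $z$ than at every other abscissa.
For large $N$, a maximizer must therefore use all abscissae different from $z$ in $U$.
Then $U$ has the same abscissae as $Z$, and the other $N$ points equal $(z,-h)$.
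For these matchings, \eqref{eq:taylor} gives
$H_{f-\lambda g}(Z')=\mathrm{const}+H_f(U)+O(1/h)$,
and so $U=Z$ for large $N$.
\end{proof}

\begin{proposition}\label{prop:small}
Theorem~\ref{thm}\,(i) holds for $0<\alpha<1$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:interp} with $k=m$, there is a function \eqref{eq:f} with $f(s_i)=R\,\tau(i)$.
For large $R$, the rearrangement inequality shows that $Z_0\coloneqq\{(s_i,\tau(i))\}_{i=1}^m$ is $f$-optimal.

Let $wg$ with $g(s)=|s-z|^\alpha$ be one of the terms of $f$.
We apply Lemma~\ref{lem:trade} twice, first to $f$ with a parameter $\lambda>|w|$,
and then to $f-\lambda g$ with the parameter $w-\lambda<0$.
The two conditions \eqref{eq:trade} concern the same abscissae $s\ne z$ and read
\[
  f(s)-f(z)+\lambda\bigl(\tfrac1\alpha-1\bigr)g(s)>0,\qquad
  f(z)-f(s)+\lambda g(s)+(\lambda-w)\bigl(\tfrac1\alpha-1\bigr)g(s)>0 .
\]
Both hold for large $\lambda$, and we obtain an $(f-wg)$-optimal matching.
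Removing all $m$ terms of $f$ in this way, we arrive at a $0$-optimal matching that contains $Z_0$.
The added points have abscissae larger than $1$ and, for large $N$, ordinates outside $[1,m]$.
After sorting the coordinates, $\tau$ is thus a block of every solution of \eqref{eq:ass},
and Lemma~\ref{lem:ties} yields the required ordered vectors.

For $\alpha\le2$, the kernel $|s-t|^\alpha$ is conditionally negative semi-definite \cite{Sch},
which makes \eqref{eq:plan} convex on the doubly stochastic matrices \cite{ML,Vay}.
By Birkhoff's theorem, the unique optimal permutation is then also the unique optimal GW plan for uniform weights.
\end{proof}

For $\alpha>1$, we perturb the example in \cite{BHS} three times.
Since \eqref{eq:plan} need not be convex for $\alpha>2$, we work with plans from the start.
We say that a function $G$ on a polytope \emph{peaks} on a face $\cF$ if it is constant on $\cF$ and
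\[
  G(\pi)\le G|_{\cF}-\kappa\dist(\pi,\cF)
\]
for some $\kappa>0$ and all $\pi$. This is the notion of a weak sharp optimum from \cite{BF}.
An affine function peaks on the face of its maximizers, as one sees by writing $\pi$ as a convex combination of vertices.
In the next lemma, all functions are polynomials of degree at most two on a fixed polytope,
and closeness refers to their coefficients.

\begin{lemma}\label{lem:peak}
Let $G_0$ peak on $\cF$.
\begin{enumerate}[\upshape(a)]
\item Every function that is close enough to $G_0$ and constant on $\cF$ peaks on $\cF$.
\item Let $G_\eps=G_0+\eps G'+o(\eps)$ as $\eps\downarrow0$, where $G'|_\cF$ is affine with set of maximizers $\cF'$.
  If each $G_\eps$ is constant on $\cF'$, then $G_\eps$ peaks on $\cF'$ for small $\eps>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A polynomial with small coefficients has a small Lipschitz constant on the polytope, which gives (a).
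For (b), let $\pi_1\in\cF$ be nearest to $\pi$, and let $\pi_2\in\cF'$ be nearest to $\pi_1$.
With the constants $\kappa$ of $G_0$ and $\kappa'$ of $G'|_\cF$, we have
\[
  G_\eps(\pi)-G_\eps(\pi_2)\le-\bigl(\kappa-o(1)\bigr)|\pi-\pi_1|-\eps\bigl(\kappa'-o(1)\bigr)|\pi_1-\pi_2| .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:large}
Let $\alpha>1$, $\alpha\notin\NN$, and $\tau\in S_m$.
Suppose that $\tau(1),\dots,\tau(m)$ can be cut into $r$ consecutive segments that are alternately increasing and decreasing,
starting with an increasing one, and that $n\coloneqq m+2r+4>4+2^\alpha$.
Then there are ordered $x,y\in\RR^n$ for which \eqref{eq:ass} has a unique solution,
and this solution has the block $\tau$ at the positions $3,\dots,m+2$.
There are also $\mu,\nu$ whose optimal GW plan is unique and contains $\tau$.
\end{proposition}

\begin{proof}
Let $k\coloneqq r+1$, and take $f$ from Lemma~\ref{lem:interp} with $f(s_j)=(-1)^j$.
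The first point of $[s_j,s_{j+1}]$ at which $f$ attains a given level in $(-1,1)$
increases with the level if $j$ is odd, and decreases if $j$ is even.
Using this interval for the $j$-th segment, we find
\[
  0<u_1<\dots<u_m<1\qquad\text{with}\qquad f(u_i)=\tau(i)/(m+1).
\]
We consider $F$ on the doubly stochastic $n\times n$ matrices, where $n=m+2k+2$.
The vector $x$ has two \emph{outer} components $-1,-1$, and $y$ has two outer components $-1,1$.
All other components are called \emph{inner}.

\emph{Step 1.}
Let all inner components be zero.
Up to the roles of $x$ and $y$, this is the degenerate configuration in \cite{BHS}.
Let $p,q\in[0,1]$ be the masses that $\pi$ puts on the points $(-1,-1)$ and $(-1,1)$, and let $d\coloneqq2-p-q$. Then
\[
  F(\pi)=(2-d)(n-2-d)+d^2+2^\alpha\bigl(p(1-q)+q(1-p)\bigr)\le2(n-2)-(n-4-2^\alpha)\,d,
\]
with equality for $d=0$.
Since $d$ is affine, $F$ peaks on the face $\cF_1\coloneqq\{d=0\}$, on which the outer components are matched with each other.

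Now we give $y$ the inner components $0$ ($m$ times) and $v_j^+,-v_j^-$ for $j=1,\dots,k$, where $v_j^\pm>0$ and
\begin{equation}\label{eq:v}
  \max\{v_j^+,v_j^-\}<\min\{v_{j+1}^+,v_{j+1}^-\},\qquad
  (v_j^-)^{\alpha-1}-(v_j^+)^{\alpha-1}=\rho\,w_j
\end{equation}
for some $\rho>0$.
Such numbers can be chosen arbitrarily small, by fixing $v_1^+<\dots<v_k^+$ and then taking $\rho$ small.
All matrices in $\cF_1$ describe the same measure in the plane, so $F$ is constant on $\cF_1$.
By Lemma~\ref{lem:peak}\,(a), we may assume that $F$ still peaks on $\cF_1$.

\emph{Step 2.}
Next, we give $x$ the inner components $\delta\xi_i$,
where the $\xi_i$ are $u_1,\dots,u_m,z_1,z_1,\dots,z_k,z_k$.
As $\alpha>1$, the cost between two inner components of $x$ is $o(\delta)$.
On $\cF_1$, the coefficient of $\delta$ in the expansion of $F$ is therefore
\[
  \alpha\sum_{i,j\text{ inner}}\xi_i\,\bigl(|1+y_j|^\alpha+|1-y_j|^\alpha\bigr)\,\pi_{ij}.
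\]
The bracket increases strictly with $|y_j|$.
By \eqref{eq:v} and the rearrangement inequality, this affine function is maximal exactly on the face $\cF_2\subset\cF_1$
on which the $\delta u_i$ are matched with the zeros, and the two copies of $\delta z_j$ with $v_j^+$ and $-v_j^-$.
Again all matrices in $\cF_2$ describe the same measure.
By Lemma~\ref{lem:peak}\,(b), we can fix $\delta>0$ such that $F$ peaks on $\cF_2$.

\emph{Step 3.}
Finally, we replace the $m$ zeros in $y$ by $\eps,2\eps,\dots,m\eps$.
Their mutual costs are $o(\eps)$.
On $\cF_2$, their first-order interactions with $(-1,-1)$ and $(-1,1)$ cancel.
Writing $\tilde\pi_{il}$ for the mass at $(\delta u_i,l\eps)$, we find that the coefficient of $\eps$ on $\cF_2$ is
\[
  \alpha\sum_{i,l=1}^m l\,\tilde\pi_{il}\sum_{j=1}^k|\delta u_i-\delta z_j|^\alpha\bigl((v_j^-)^{\alpha-1}-(v_j^+)^{\alpha-1}\bigr)
  =\frac{\alpha\rho\,\delta^\alpha}{m+1}\sum_{i,l=1}^m\tau(i)\,l\,\tilde\pi_{il}.
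\]
It is maximal exactly if $\tilde\pi$ is the permutation matrix of $\tau$.
The resulting face $\cF_3\subset\cF_2$ describes a single measure and contains permutation matrices.
By Lemma~\ref{lem:peak}\,(b), $F$ peaks on $\cF_3$ for some $0<\eps<v_1^+/m$.

Every plan between $\mu=\frac1n\sum_i\delta_{x_i}$ and $\nu=\frac1n\sum_j\delta_{y_j}$ arises from a doubly stochastic matrix.
Hence the optimal GW plan is unique and contains $\tau$.
Likewise, all solutions of \eqref{eq:ass} lie in $\cF_3$.
For the sorted vectors, they have the block $\tau$ at the positions $3,\dots,m+2$,
and Lemma~\ref{lem:ties} finishes the proof.
\end{proof}

We can now complete the proof of Theorem~\ref{thm}\,(i).
Segments of length one are always possible, which gives $r=m$ and $n=3m+4$.
For the count, let $n$ be large, $r\coloneqq\lceil n/\log n\rceil$ and $m\coloneqq n-2r-4$.
Fix segment lengths $\ell_1,\dots,\ell_r\le1+\log n$ with sum $m$.
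There are $m!/\prod_j\ell_j!$ admissible patterns with these lengths, and they yield distinct elements of $\Opt_n(\alpha)$. Thus
\[
  |\Opt_n(\alpha)|\ge\frac{n!}{n^{2r+4}\,(1+\log n)^n}\ge\frac{n!}{n^6e^{2n}(1+\log n)^n}\ge\frac{n!}{(8\log n)^n}.
\]

\section{Integer Exponents}\label{sec:int}

Let $\alpha\ge2$ be an integer.
A finite set $Z=\{(x_j,y_j)\}_j$ with weights $\omega_j>0$ is called \emph{stable} if
\begin{equation}\label{eq:stable}
  \sum_j\omega_j\bigl(|s'-x_j|^\alpha-|s-x_j|^\alpha\bigr)\bigl(|t'-y_j|^\alpha-|t-y_j|^\alpha\bigr)\ge0
  \qquad\text{for all }(s,t),(s',t')\in Z.
\end{equation}
The support of a locally optimal GW plan, weighted by the plan, is stable.
Indeed, the sum in \eqref{eq:stable} is the rate at which $F$ decreases
when mass is moved from $(s,t),(s',t')$ to $(s,t'),(s',t)$.
This is the usual first-order condition, cf.\ \cite{DLV,Vay}.
The matching of a locally optimal permutation, with unit weights, is stable too.
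Here the sum equals the loss caused by exchanging $t$ and $t'$, plus $2|s-s'|^\alpha|t-t'|^\alpha$.
Stability is preserved by translations and by reflections of either coordinate.

With $\varphi(t)\coloneqq\sgn(t)|t|^{\alpha-1}$ and the continuous function
\[
  D(s,t)\coloneqq\sum_j\omega_j\,\varphi(s-x_j)\,\varphi(t-y_j),
\]
condition \eqref{eq:stable} becomes, with oriented integrals,
\begin{equation}\label{eq:rect}
  \int_s^{s'}\!\!\int_t^{t'}D(u,v)\,dv\,du\ge0\qquad\text{for all }(s,t),(s',t')\in Z.
\end{equation}
So the mean of $D$ over the rectangle spanned by two points of $Z$ is non-negative for an increasing pair
and non-positive for a decreasing pair.
We first bring a large grid into a normal form.
The extraction of a rapidly growing subsequence is a standard use of Ramsey's theorem, see \cite{BM}.

\begin{lemma}\label{lem:grid}
For $L\in\NN$ and $\eps\in(0,1)$, there is $K$ with the following property.
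If a stable set contains $\gamma_K$, then, after reflections and a translation, $D(0,0)=0$,
and the set has points $P_{kl}=(x_{kl},y_{kl})$, $0\le k,l\le L$, with $x_{0l}<0$, $y_{k0}<0$ and
\begin{equation}\label{eq:lac}
  |x_{kl}|\le\eps\,x_{k'l'}\quad\text{if }k<k',\qquad
  |y_{kl}|\le\eps\,y_{k'l'}\quad\text{if }l<l'.
\end{equation}
\end{lemma}

\begin{proof}
A copy of $\gamma_K$ splits into $K$ columns with disjoint ranges of abscissae
and into $K$ rows with disjoint ranges of ordinates, and each column meets each row.
Choose $K+1$ numbers that strictly separate and enclose the columns,
and colour each triple $a<b<c$ of them according to whether $c-b\ge b-a$.
For large $K$, there is a long monochromatic subsequence.
After a possible reflection, the distance from its first term at least doubles in each step.
Thinning it out, we get $v_0<\dots<v_{2L+3}$ with
\[
  v_j-v_0\le\eps\,(v_{j+1}-v_j),
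\]
and each interval $(v_j,v_{j+1})$ contains the abscissae of a whole column.
We treat the rows in the same way and obtain $v_0'<\dots<v'_{2L+3}$.

The box $(v_1,v_3)\times(v_1',v_3')$ contains an increasing and a decreasing pair.
By \eqref{eq:rect} and continuity, $D$ has a zero in this box, which we take as the origin.
As column $0$ we choose one in $(v_0,v_1)$, and as column $k\ge1$ one in $(v_{2k+2},v_{2k+3})$.
We choose the rows likewise and let $P_{kl}$ be the point in column $k$ and row $l$.
For $k<k'$, we then have
$|x_{kl}|\le v_{2k+3}-v_0\le\eps(v_{2k+4}-v_{2k+3})\le\eps x_{k'l'}$,
and similarly for the ordinates.
\end{proof}

For even $\alpha$, the function $D$ is a polynomial of bounded degree.
For odd $\alpha$, it is only a spline with knots at all coordinates of $Z$, and such a spline could oscillate arbitrarily often.
The main point of the following proof is that stability makes the knots within the grid negligible.

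\begin{proposition}\label{prop:int}
For every integer $\alpha\ge2$, there is $K$ such that no stable set contains $\gamma_K$.
\end{proposition}

\begin{proof}
Let $L\coloneqq\alpha^2+3$.
We show that the configuration in Lemma~\ref{lem:grid} cannot exist if $\eps\le\frac12$ is small enough in terms of $\alpha$.
The letter $C$ denotes positive constants that depend only on $\alpha$ and may change from one occurrence to the next.

Set $A(s)\coloneqq D(s,0)$ and $B(t)\coloneqq D(0,t)$. Since $D(0,0)=0$,
\[
  D(s,t)=A(s)+B(t)+M(s,t),\qquad M(s,t)\coloneqq\sum_j\omega_j\,g_{x_j}(s)\,g_{y_j}(t),
\]
where $g_u(s)\coloneqq\varphi(s-u)-\varphi(-u)=(\alpha-1)\int_0^s|v-u|^{\alpha-2}\,dv$.
For $v$ between $0$ and $s$, we have $|v-u|\le|s|+|u|$,
and $|v-u|\ge(|s|+|u|)/12$ holds on at least half of this interval.
(Distinguish the cases $|u|\ge2|s|$ and $|u|<2|s|$.)
Hence the function
\[
  W(s,t)\coloneqq\sum_j\omega_j\,|s|\,(|s|+|x_j|)^{\alpha-2}\,|t|\,(|t|+|y_j|)^{\alpha-2},
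\]
which is even in each variable and positive for $st\ne0$, satisfies
\begin{equation}\label{eq:W}
\begin{gathered}
  C^{-1}W(s,t)\le\sgn(st)\,M(s,t)\le C\,W(s,t),\\
  (\lambda\lambda')^{\alpha-1}W(s,t)\le W(\lambda s,\lambda't)\le\lambda\lambda'\,W(s,t)
  \qquad\text{for }\lambda,\lambda'\in[0,1].
\end{gathered}
\end{equation}
Let $I\times J$ be the smallest axis-parallel rectangle containing $P_{00}$, $P_{02}$ and $P_{20}$.
Then $I=[a,X]\subset[-X,X]$ with $a=\min\{x_{00},x_{02}\}$ and $X=x_{20}$,
and $J\subset[-Y,Y]$ with $Y=y_{02}$.
The interval $I$ contains $0$ and all $x_{1l}$, and $J$ contains $0$ and all $y_{k1}$. Put
\[
  E\coloneqq\max\Bigl\{\max_I|A|,\ \max_J|B|\Bigr\}.
\]
We will prove $0<E\le C\eps E$, which is impossible for small $\eps$.

\emph{Step 1: Means of $A$.}
Let $r_k\coloneqq x_{k1}$ for $3\le k\le L$.
The point $P_{k1}$ forms an increasing pair with $P_{00}$ and a decreasing pair with $P_{02}$.
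On the two spanned rectangles, $|B|\le E$ and $|M|\le CW(r_k,Y)$.
By \eqref{eq:rect}, the mean of $A$ is at least $-E-CW(r_k,Y)$ on $[x_{00},r_k]$
and at most $E+CW(r_k,Y)$ on $[x_{02},r_k]$.
Moving the left endpoint within $I$ changes the integral of $A$ by at most $2XE$. Thus
\begin{equation}\label{eq:mean0}
  \Bigl|\int_s^{r_k}A\Bigr|\le C\,r_k\bigl(E+W(r_k,Y)\bigr),\qquad s\in I.
\end{equation}
The corresponding estimate for $B$ follows from the points $P_{1l}$, $P_{00}$ and $P_{20}$.

Let $b\coloneqq r_L$ and $W^*\coloneqq W(b,y_{1L})>0$.
The decreasing pair $P_{1L},P_{L1}$ spans a rectangle in the positive quadrant
that contains $[b/2,b]\times[y_{1L}/2,y_{1L}]$.
On this rectangle, the mean of $M$ is at least $C^{-1}W^*$ by \eqref{eq:W}.
The means of $A$ and $B$ are at least $-C(E+\eps W^*)$ by \eqref{eq:mean0} and its analogue.
As the mean of $D$ is non-positive, we obtain $W^*\le CE$ for small $\eps$.
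In particular, $E>0$ and
\begin{equation}\label{eq:mean}
  W(b,Y)\le CE,\qquad
  \Bigl|\int_s^{r_k}A\Bigr|\le C\,r_kE\quad\text{for }s\in I,\ 3\le k\le L.
\end{equation}

\emph{Step 2: The knots are negligible.}
Fix $r=r_k$ with $3\le k\le L-1$, so that $X\le\eps r$ and $r\le\eps b$.
Let $E_r\coloneqq E+\max_{[a,r]}|A|$. We claim that
\begin{equation}\label{eq:height}
  W(b,\eta)\le CE_r\qquad\text{for every }(\xi,\eta)\in Z\text{ with }a<\xi\le r.
\end{equation}
For $|\eta|\le Y$, this follows from \eqref{eq:mean}. Let $|\eta|>Y$.
Denote by $D_-(t)$ and $D_+(t)$ the means of $D(\cdot,t)$ over $[a,\xi]$ and $[\xi,b]$.
The set $Z$ has points $(a,t_-)$ and $(b,t_+)$ with $t_\pm\in J$, namely one of $P_{00},P_{02}$, and $P_{L1}$.
Pairing them with $(\xi,\eta)$ in \eqref{eq:rect} gives
\[
  \int_{t_+}^\eta D_+(t)\,dt\le0\le\int_{t_-}^\eta D_-(t)\,dt.
\]
By \eqref{eq:mean}, the means of $A$ over $[a,\xi]$ and $[\xi,b]$ are at most $CE_r$ in modulus,
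and $|D_\pm|\le CE_r$ on $J$. Therefore
\[
  \int_0^\eta\bigl(D_+(t)-D_-(t)\bigr)\,dt\le C\,YE_r\le C\,|\eta|\,E_r .
\]
The term $B(t)$, which we do not control outside $J$, cancels in this difference.
With $\psi(s)\coloneqq|\eta|^{-1}\int_0^\eta M(s,t)\,dt$, we are left with
\begin{equation}\label{eq:psi}
  \frac1{b-\xi}\int_\xi^b\psi-\frac1{\xi-a}\int_a^\xi\psi\le CE_r .
\end{equation}
For either sign of $\eta$, the estimates \eqref{eq:W} show that $\psi\ge0$ on $[0,b]$,
that $\psi\ge C^{-1}W(b,\eta)$ on $[b/2,b]$, and that $|\psi|\le C\eps W(b,\eta)$ on $[a,r]$.
The left-hand side of \eqref{eq:psi} is thus at least $(C^{-1}-C\eps)W(b,\eta)$, which proves \eqref{eq:height}.

We apply \eqref{eq:height} to a point with the largest $|\eta|$ in the strip $a<\xi\le r$.
By the definition of $W$,
\begin{equation}\label{eq:knots}
  r^{\alpha-1}\sum_{a<x_j\le r}\omega_j|y_j|^{\alpha-1}\le\Bigl(\frac rb\Bigr)^{\alpha-1}W(b,\eta)\le C\eps E_r .
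\end{equation}

\emph{Step 3: Approximation by one polynomial.}
Since $\alpha$ is an integer,
\[
  T_0(s)\coloneqq\sum_{x_j\le a}\omega_j\,(s-x_j)^{\alpha-1}\varphi(-y_j)-\sum_{x_j>a}\omega_j\,(x_j-s)^{\alpha-1}\varphi(-y_j)
\]
is a polynomial. It does not depend on $r$.
For $s\in[a,r]$, the $j$-th summands of $A(s)$ and $T_0(s)$ can differ only if $a<x_j<s$,
and then by at most $2(2r)^{\alpha-1}\omega_j|y_j|^{\alpha-1}$. Write
\[
  T(s)\coloneqq T_0(s)-T_0(0)=\sum_{i=1}^{\alpha-1}\theta_is^i,\qquad\|T\|_r\coloneqq\sum_{i=1}^{\alpha-1}|\theta_i|\,r^i .
\]
From \eqref{eq:knots} and $A(0)=0$, we get $|A-T|\le C\eps E_r$ on $[a,r]$.
This implies $E_r\le E+\|T\|_r+C\eps E_r$, and hence, for small $\eps$,
\begin{equation}\label{eq:approx}
  \max_{[a,r]}|A-T|\le C\eps\bigl(E+\|T\|_r\bigr),\qquad r=r_3,\dots,r_{L-1}.
\end{equation}

\emph{Step 4: Choice of the scale.}
The mean of $T$ over $[0,r]$ is $\sum_i\theta_ir^i/(i+1)$.
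The ratio of the moduli of two non-zero summands is monotone in $r$
and changes by a factor of at least $1/\eps$ from $r_k$ to $r_{k+1}$.
For $\eps<1/(4\alpha^2)$, it lies in $[1/(2\alpha),2\alpha]$ for at most one $k$.
There are fewer than $\alpha^2$ pairs of summands, and $\alpha^2$ indices $k=3,\dots,L-1$.
So for one of the values $r=r_k$, the largest summand is at least $2\alpha$ times each of the others in modulus.
For this $r$, the estimates \eqref{eq:mean} and \eqref{eq:approx} yield
\[
  C^{-1}\|T\|_r\le\Bigl|\frac1r\int_0^rT\Bigr|\le CE+C\eps\|T\|_r ,
\]
so that $\|T\|_r\le CE$.
Since $T$ has no constant term and $X\le\eps r$, we have $|T|\le\eps\|T\|_r$ on $I$.
Together with \eqref{eq:approx}, this gives $\max_I|A|\le C\eps E$.
The assumptions are symmetric in the two coordinates, so also $\max_J|B|\le C\eps E$.
Hence $0<E\le C\eps E$, the desired contradiction.
\end{proof}

Proposition~\ref{prop:int} gives the first assertion of Theorem~\ref{thm}\,(ii).
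The second follows from the theorem of Marcus and Tardos \cite{MT}:
for every pattern $\tau$, there is $C$ such that, for all $n$, at most $C^n$ permutations in $S_n$ do not contain $\tau$.

The gain $(r/b)^{\alpha-1}$ in \eqref{eq:knots} disappears for $\alpha=1$, and the conclusion fails with it.
This is part (iii) of Theorem~\ref{thm}.

\begin{proposition}
Let $\alpha=1$. Every $\tau\in S_m$ is contained in a locally optimal permutation for some ordered $x,y$.
\end{proposition}

\begin{proof}
Let $\zeta\colon[0,m]\to[-1,1]$ be the piecewise linear interpolant of $\zeta(j)=(-1)^{j+1}$, $j=0,\dots,m$.
We define a multiset $Z$ on the graph of $\zeta$.
It contains $(j,\zeta(j))$ with multiplicity $\omega_j$, where $\omega_0=\omega_m=N$ and $\omega_j=2N$ otherwise.
For $i=1,\dots,m$, it also contains the point with abscissa in $(i-1,i)$ and ordinate $\tau(i)/(m+1)$.
For $s\in[0,m]$ and $|t|\le1$, we have
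\[
  \sum_{j=0}^m\omega_j\,|s-j|\,|t-\zeta(j)|=\sum_{j=0}^m\omega_j|s-j|+t\sum_{j=0}^m(-1)^j\omega_j|s-j| .
\]
The last sum has slope $2N(-1)^j$ on $(j,j+1)$ and thus equals $N\zeta(s)$ up to an additive constant.
Exchanging the ordinates of $(s,t),(s',t')\in Z$ therefore lowers $F$ by $N(t-t')^2+O(1)$ as $N\to\infty$.
For large $N$, every exchange either leaves $Z$ unchanged or decreases $F$ strictly.

Now perturb the sorted coordinates of $Z$ slightly into ordered vectors.
Among the permutations that gave the matching $Z$ before the perturbation, choose one with the largest new value.
It contains $\tau$.
An exchange that stays in this set of permutations does not improve it,
and every other exchange makes it worse by continuity.
\end{proof}

The last proposition shows that single exchanges cannot exclude any pattern for $\alpha=1$.
Whether the \emph{global} maximizers avoid a pattern at this one remaining exponent is not decided here.
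We also leave open how fast $|\Opt_n(\alpha)|$ grows for $\alpha<1$,
where our construction needs many auxiliary points.

\end{document}
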